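\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sw}{\mathcal{S}_w}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bb}{\mathbf{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[Exact convergence rate for vector rational optimization]
{The exact convergence rate of a semidefinite scheme for the weakly efficient solution set of vector rational optimization problems}
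\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guo and Jiao approximate the weakly efficient solution set of a vector rational optimization problem by sublevel sets of polynomial majorants of the achievement function. The majorants are computed by semidefinite programming and are known to converge in $L_1$. We show that their error at order $k$ is $O(k^{-2}\log^5k)$ without any constraint qualification, and $O(k^{-2})$ under a linear error bound. For generic problems, and for all linear fractional problems, we prove that $k^2$ times the error has a limit, and we compute it. The limit is an explicit surface integral over the kinks of the achievement function, and no polynomial majorants of the same degree achieve a smaller constant. Rates for the approximation of the solution sets follow.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

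Decision problems with several conflicting criteria lead to vector optimization; see, e.g., \cite{Ehr}. We study the vector rational optimization problem
\begin{equation}\label{VP}
{\rm Min}_{\R^m_+}\ \left\{f(x):=\left(\frac{p_1(x)}{q_1(x)},\ldots,\frac{p_m(x)}{q_m(x)}\right)\colon x\in\Omega\right\},\tag{VROP}
\end{equation}
where
\[
\Omega:=\{x\in\Delta\colon g_j(x)\ge0,\ j=1,\ldots,r\},\qquad \Delta:=[-1,1]^n,
\]
and $p_i,q_i,g_j$ are real polynomials. For $\delta\ge0$, a point $x\in\Omega$ is \emph{weakly $\delta$-efficient} if no $y\in\Omega$ satisfies $f_i(y)<f_i(x)-\delta$ for all $i$. These points form the set $\Sw^\delta$, and $\Sw:=\Sw^0$ is the \emph{weakly efficient solution set}. Two assumptions are always in force:
\begin{enumerate}
\item[\bf(A1)] $\Omega\neq\emptyset$;
\item[\bf(A2)] $q_i>0$ on $\Delta$ for $i=1,\ldots,m$.
\end{enumerate}
Denominators that are positive only on $\Omega$ are discussed in Remark~\ref{rk:A2}.

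Semidefinite programming (SDP) has been used to compute individual weakly efficient solutions \cite{NY} and to approximate Pareto curves \cite{MHL}. Guo and Jiao \cite{GJ} gave a scheme that approximates the entire solution set. It rests on the \emph{achievement function}
\[
\psi(x):=\max_{y\in\Omega}\min_{i=1,\ldots,m}\,[f_i(x)-f_i(y)],\qquad x\in\Delta,
\]
which is nonnegative on $\Omega$ and satisfies $\Sw^\delta=\{x\in\Omega\colon\psi(x)\le\delta\}$. Following Lasserre \cite{Las}, they compute by an SDP problem of order $k$ a polynomial $\psi_k\ge\psi$ of degree at most $2k$, and put
\[
\mathcal{A}(\delta,k):=\{x\in\Omega\colon\psi_k(x)\le\delta\}\subset\Sw^\delta .
\]
Their main results \cite[Theorems 4.1 and 4.2]{GJ} state that $\psi_k\to\psi$ in $L_1(\Delta)$, and hence that $\vol(\Sw^\delta\setminus\mathcal{A}(\delta,k))\to0$ if $\{x\in\Omega\colon\psi(x)=\delta\}$ is a null set. No rate is given.

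Sharp rates have recently been found for the minimization of a polynomial of \emph{fixed} degree \cite{BGH,ZG}. They do not apply directly here, because the degree of $\psi_k$ is as large as that of its certificate. For hierarchies with an unknown polynomial, the general method of \cite{STL} typically gives rates $O(k^{-1/c})$ with a problem-dependent $c$.

Our aim is to find both the order and the leading constant of the error. The function $\psi$ is Lipschitz and piecewise smooth. Its derivative along the unit normal $\nu$ of a hypersurface $\Sigma$ jumps by an amount $J$, which is positive at convex kinks and negative at concave ones. Write $J^\pm:=\max(\pm J,0)$. For generic data, and for all linear fractional problems, we prove that
\begin{equation}\label{eq:intro}
\lim_{k\to\infty}k^2\int_\Delta(\psi_k-\psi)\,dx
=\frac{\pi^2}{24}\int_{\Sigma\cap\Delta}(J^++2J^-)\Big(\sum_{i=1}^n|\nu_i|\sqrt{1-x_i^2}\Big)^2d\HH ,
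\end{equation}
where $\HH$ is surface measure (see Theorem~\ref{th:main} and Proposition~\ref{pr:generic}). The right-hand side is a lower bound for \emph{all} polynomial majorants of degree $2k$, so the sum of squares certificate costs nothing to leading order. Without genericity, the error is $O(k^{-2})$ under a linear error bound for $\Omega$. It is $O(k^{-2}\log^5k)$ for every $\Omega$, which is optimal up to one logarithm. Corollary~\ref{cor:sets} gives the resulting estimates for $\mathcal{A}(\delta,k)$.

Section~\ref{sec2} gathers tools from real algebra and Fourier analysis. Section~\ref{sec3} describes the kinks of $\psi$. In Section~\ref{sec4} we prove the rates, compare them with earlier work and evaluate the constant in two examples. Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

We write $\bb$ for the closed unit ball, $X^\varrho:=\{x\colon\dist(x,X)\le\varrho\}$, $\|\cdot\|_X$ for the supremum norm on $X$, and $\HH$ for the $(n-1)$-dimensional Hausdorff measure on $\R^n$. Smooth means $C^\infty$, and $C,c$ are positive constants that do not depend on $k$. A quantity is \emph{negligible} if it is $O(k^{-l})$ for every $l$. For $x\in[-1,1]^d$ and $\xi\in\R^d$, let
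\[
\|\xi\|_x:=\sum_{i=1}^d|\xi_i|\sqrt{1-x_i^2}.
\]

Basic semialgebraic geometry \cite{BCR} is used freely. We also need the following standard facts on tubes \cite{Won,YC}, \cite[3.2.39]{Fed}. If $X\subset\R^n$ ranges over a semialgebraic family of sets of dimension at most $n-1$, then, uniformly in $X$ and $\varrho>0$,
\begin{equation}\label{eq:tube}
\HH(X\cap2\Delta)\le C,\qquad \vol(X^\varrho\cap2\Delta)\le C\varrho .
\end{equation}
The Minkowski content of a compact semialgebraic set of dimension at most $n-1$ equals its $\HH$-measure. Hence, for each such $X$ and each compact $F$,
\begin{equation}\label{eq:mink}
\limsup_{\varrho\to0}\varrho^{-1}\vol(X^\varrho\cap F)\le2\HH(X\cap F).
\end{equation}

Given polynomials $h_1,\ldots,h_L$ in $d$ variables, put $h_0:=1$ and
\[
Q_k:=\Big\{\sum_{j=0}^L\sigma_jh_j\colon \sigma_j\text{ sums of squares},\ \deg(\sigma_jh_j)\le2k\Big\}.
\]
In the next two theorems the quadratic module $Q:=\bigcup_kQ_k$ is Archimedean and $K:=\{h_1\ge0,\ldots,h_L\ge0\}$ is nonempty.

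\begin{theorem}[Zhao and Gan {\cite[Theorem 1.1]{ZG}}]\label{th:ZG}
Fix a degree bound and a norm on the polynomials obeying it. There is $C$ such that every such polynomial of norm at most $1$ that is at least $\delta\in(0,1]$ on $K$ lies in $Q_k$ whenever $k\ge C\delta^{-1/2}\log^2(2/\delta)$.
\end{theorem}

In particular, for all large $k$ and all $P\ge0$ on $K$ of degree at most $2$,
\begin{equation}\label{eq:ZG}
P+C\|P\|\,k^{-2}\log^4k\in Q_k .
\end{equation}

\begin{theorem}[Marshall \cite{Mar}]\label{th:mar}
Let the polynomial $P$ be nonnegative on $K$. Suppose that at each zero of $P$ in $K$ there are local parameters $t_1,\ldots,t_d$, of which $t_1,\ldots,t_l$ are among the $h_j$, such that the linear part of $P$ is $\sum_{i\le l}a_it_i$ with all $a_i>0$, and the quadratic part of $P$ is positive definite on $\{t_1=\cdots=t_l=0\}$. Then $P\in Q$.
\end{theorem}

The next lemma is the principle of non-stationary phase. It says that polynomials of degree $k$ reproduce, near $x$, the frequencies $\xi$ with $\|\xi\|_x<k$ and no higher ones.

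\begin{lemma}\label{le:phase}
Let $\chi$ and $s$ be smooth real functions on $\R^d$, and let $0<\beta<\beta'$.
\begin{enumerate}[\upshape(i)]
\item If $\|\nabla s(x)\|_x\le\beta$ on $\supp\chi\cap[-1,1]^d$, then $\chi e^{\ii ks}$ is negligibly close on $[-1,1]^d$ to a complex polynomial of degree at most $\beta'k$. This is uniform for $\chi,s$ in bounded subsets of $C^\infty$.
\item If $\supp\chi\subset(-1,1)^d$ and $\|\nabla s(x)\|_x\ge\beta'$ on $\supp\chi$, then $\int\chi e^{\ii ks}\phi\,dx$ is negligible, uniformly over polynomials $\phi$ of degree at most $\beta k$ with $\|\phi\|_{[-1,1]^d}\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x_i=\cos\theta_i$. The $\ell_1$-norm of the gradient of $s(\cos\theta)$ is $\|\nabla s(x)\|_x$. Let $\alpha\in\Z^d$ have $\ell_1$-norm $|\alpha|>\beta'k$ in case (i), and $|\alpha|\le\beta k$ in case (ii). On the support of $\chi(\cos\theta)$, the phase $ks(\cos\theta)-\alpha\cdot\theta$ has gradient of norm at least $c(k+|\alpha|)$, and its higher derivatives are $O(k)$. Repeated integration by parts on the torus shows that the $\alpha$-th Fourier coefficient of $(\chi e^{\ii ks})(\cos\theta)$ is $O((k+|\alpha|)^{-l})$ for every $l$.

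For (i), truncate the Fourier series to $|\alpha|\le\beta'k$. The truncation is even in each $\theta_i$, so it is a polynomial in $x$. For (ii), apply the estimate to the smooth function $\chi\prod_i\sqrt{1-x_i^2}$ and expand $\phi(\cos\theta)$, which has $O(k^d)$ Fourier coefficients, each of modulus at most $1$.
\end{proof}

Finally we recall the extremal majorant and minorant of $|t|$ from Beurling--Selberg theory \cite{Vaa,Lit}:
\begin{gather*}
G_+(t):=\frac{\cos^2\pi t}{\pi^2}\Big(2+t\sum_{j\in\Z+1/2}\frac{\sgn j}{(t-j)^2}\Big),\\
G_-(t):=tH(t),\qquad H(t):=\frac{\sin^2\pi t}{\pi^2}\Big(\frac2t+\sum_{j\in\Z}\frac{\sgn j}{(t-j)^2}\Big).
\end{gather*}
These are entire functions of exponential type at most $2\pi$. The following properties are known, and we include the short verification.

\begin{lemma}\label{le:BS}
On $\R$ we have $|H|\le1$ and $G_-\le|t|\le G_+$. Moreover,
\[
\int_\R(G_+-|t|)\,dt=\frac1{12},\qquad\int_\R(|t|-G_-)\,dt=\frac16 .
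\]
Each of the four functions $G_+\pm t$ and $1\pm H$ equals $|E(t)|^2$ on $\R$ for some
\begin{equation}\label{eq:E}
E(t)=c_0+c_1t+t^2\int_{-\pi}^{\pi}c(\xi)e^{\ii\xi t}\,d\xi,\qquad c_0,c_1\in\mathbb C,\quad c\in L_2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $G_+$ is even and $H$ is odd. For $t>0$,
\begin{align*}
G_+(t)-t&=\frac{2t\cos^2\pi t}{\pi^2}\Big(\frac1t-\sum_{j\ge0}\frac1{(t+j+1/2)^2}\Big),\\
1-H(t)&=\frac{2\sin^2\pi t}{\pi^2}\Big(\frac1{2t^2}+\sum_{j\ge1}\frac1{(t+j)^2}-\frac1t\Big).
\end{align*}
By the midpoint and trapezoid rules for $\int_t^\infty u^{-2}du$, both brackets are nonnegative and $O(t^{-3})$. The second is also at most $1/(2t^2)$. This proves the inequalities.

The continuous function $G_\pm-|t|$ is $O(t^{-2})$ and vanishes on $\Z+1/2$ or on $\Z$, respectively. Its Fourier transform, with kernel $e^{-2\pi\ii\xi t}$, equals $1/(2\pi^2\xi^2)$ for $|\xi|\ge1$. Poisson summation gives the two integrals.

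By the Fej\'er--Riesz--Akhiezer theorem \cite[Section 7.5]{Boas}, an entire function of type at most $2\pi$ that is nonnegative and polynomially bounded on $\R$ equals $|E|^2$ there, with $E$ entire of type at most $\pi$. In our case $(E(t)-E(0)-tE'(0))/t^2\in L_2(\R)$, and the Paley--Wiener theorem gives \eqref{eq:E}.
\end{proof}

\section{Characterizing the kinks of the achievement function}\label{sec3}

By (A2), the $f_i$ are Lipschitz on $\Delta$, and hence so is $\psi$. This holds however singular $\Omega$ may be. We extend $\psi$ to a Lipschitz semialgebraic function on $\R^n$ by composing it with the projection onto $\Delta$.

\begin{proposition}\label{pr:kink}
There are closed semialgebraic sets $Z_0\subset Z\subset\R^n$, with $\dim Z\le n-1$ and $\dim Z_0\le n-2$, such that $\psi$ is smooth off $Z$, the set $\Sigma:=Z\setminus Z_0$ is a smooth hypersurface, and $\nabla\psi$ has continuous limits on $\Sigma$ from each side.

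If $\nu=\nu(u)$ is a unit normal at $u\in\Sigma$, the limits $\nabla^\pm\psi(u)$ from the sides $\pm\nu$ satisfy $\nabla^+\psi(u)-\nabla^-\psi(u)=J(u)\nu$ for a bounded continuous function $J$. There is an affine function $\ell_u$ such that, as $x\to u$,
\begin{equation}\label{eq:ridge}
\psi(x)=\Gamma_u(x)+o(\|x-u\|),\qquad \Gamma_u(x):=\ell_u(x)+\tfrac12J(u)\,|\nu\cdot(x-u)| .
\end{equation}
The functions $\Gamma_u$ are uniformly Lipschitz.
\end{proposition}

\begin{proof}
A Nash stratification gives $Z$ and $Z_0$ such that $\psi$ is smooth off $Z$ and $Z\setminus Z_0$ is a smooth hypersurface. The frontier of the graph of $\nabla\psi|_{\R^n\setminus Z}$ has dimension at most $n-1$. Hence the points of $Z$ over which this frontier has an infinite fibre form a semialgebraic set of dimension at most $n-2$. We add its closure to $Z_0$.

At $u\in\Sigma$, the cluster values of the bounded map $\nabla\psi$ from one side form a connected finite set, that is, one point. Since the one-sided limits exist at every point of $\Sigma$, they are continuous.

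The functions $\xi\mapsto(\psi(u+t\xi)-\psi(u))/t$ are uniformly Lipschitz and vanish at $0$. As $t\downarrow0$, their gradients tend to $\nabla^\pm\psi(u)$ on $\{\pm\nu\cdot\xi>0\}$. They therefore converge locally uniformly to a continuous function that is linear on each of these half-spaces. The remaining assertions follow.
\end{proof}

The number $J(u)$ does not depend on the sign of $\nu$. We define the \emph{kink measure} of \eqref{VP} by
\begin{equation}\label{eq:mu}
\mu(X):=\frac{\pi^2}{24}\int_{X\cap\Sigma\cap\Delta}\big(J^+(u)+2J^-(u)\big)\,\|\nu(u)\|_u^2\,d\HH(u).
\end{equation}
It is finite by \eqref{eq:tube}. At $\HH$-almost every point of $\Sigma\cap\{u_i=\pm1\}$, the normal is parallel to the $i$-th axis. Thus $\mu(\partial\Delta)=0$, and $\mu$ does not depend on how $\psi$ was extended.

Next we measure how well $\psi$ is matched by local models at a small scale $\tau$. Fix $S\ge1$ and a compact semialgebraic set $\Sigma'\subset\Sigma\cap\Delta$, and consider the layer
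\[
\Lambda_\tau:=\{a=u+t\nu(u)\colon u\in\Sigma',\ |t|\le S\tau\}.
\]
For small $\tau$, the point $u$ is determined by $a$, and $da=(1+O(\tau))\,dt\,d\HH(u)$. For $a\notin Z$, let $\tilde M_a(x):=\psi(a)+\nabla\psi(a)\cdot(x-a)$. Put $M_a:=\Gamma_u$ if $a\in\Lambda_\tau$, and $M_a:=\tilde M_a$ otherwise. For almost every $a$ we may then define
\[
e_\tau(a):=\max_{x\in\Delta}\frac{|\psi(x)-M_a(x)|}{1+\tau^{-4}\sum_i(x_i-a_i)^4},\qquad
\tilde e_\tau(a):=\max_{x\in\Delta}\frac{|\psi(x)-\tilde M_a(x)|}{1+\tau^{-2}\|x-a\|^2}.
\]

\begin{proposition}\label{pr:model}
The pointwise Hessian $\nabla^2\psi$ is integrable on $2\Delta\setminus Z$, and
\begin{equation}\label{eq:model1}
\int_{2\Delta}\tilde e_\tau\,da=O\big(\tau^2\log(1/\tau)\big).
\end{equation}
For every compact $F\subset2\Delta$, with $C$ depending only on $\psi$,
\begin{equation}\label{eq:model2}
\limsup_{\tau\to0}\frac1{\tau^{2}}\int_Fe_\tau\,da\le C\Big(\int_F\|\nabla^2\psi\|\,dx+\HH\big((F\cap Z)\setminus\Sigma'\big)+S^{-2}\Big).
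\end{equation}
\end{proposition}

\begin{proof}
The sets $Y_{i,t}:=\{x\notin Z\colon\partial_i\psi(x)=t\}$ form a semialgebraic family. They are empty for large $|t|$, and have dimension at most $n-1$ for all but finitely many $t$. By the coarea formula and \eqref{eq:tube},
\begin{equation}\label{eq:coarea}
\int_F\|\nabla\partial_i\psi\|\,dx=\int_\R\HH(Y_{i,t}\cap F)\,dt<\infty .
\end{equation}
Let $\omega(a,\varrho)$ be the sum of the oscillations of the $\partial_i\psi$ on $(a+\varrho\bb)\setminus Z$. If this ball misses $Z$, then each $\partial_i\psi$ maps it onto an interval. Hence
\begin{equation}\label{eq:osc}
\omega(a,\varrho)\le C\mathbf 1_{Z^\varrho}(a)+\sum_i\int_\R\mathbf 1_{Y_{i,t}^\varrho}(a)\,dt,
\qquad\text{and so}\quad\int_{2\Delta}\omega(a,\varrho)\,da\le C\varrho .
\end{equation}
On $a+\varrho\bb$ we have $|\psi-\tilde M_a|\le\varrho\,\omega(a,\varrho)$. With $\varrho_j:=2^j\tau$, a dyadic decomposition gives
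\[
\frac{\tilde e_\tau(a)}{\tau^2}\le C\sum_{j=0}^{\lceil C\log(1/\tau)\rceil}\frac{\omega(a,\varrho_j)}{\varrho_j},
\qquad
\frac{e_\tau(a)}{\tau^2}\le C\sum_{j\ge0}4^{-j}\,\frac{\omega(a,\varrho_j)}{\varrho_j}
\]
for $a\in2\Delta\setminus Z$, the second bound provided that $a\notin\Lambda_\tau$. The first bound and \eqref{eq:osc} prove \eqref{eq:model1}.

Integrate the second bound over $F\setminus\Lambda_\tau$. By \eqref{eq:osc}, the terms with $2^j>S$ contribute at most $CS^{-2}$. Let $2^j\le S$ and $a\in Z^{\varrho_j}\setminus\Lambda_\tau$. A nearest point of $Z$ to $a$ cannot lie in $\Sigma'$, so $a\in(Z\setminus\Sigma')^{\varrho_j}$. Thus \eqref{eq:osc}, \eqref{eq:mink}, \eqref{eq:coarea} and the reverse Fatou lemma, which applies by \eqref{eq:tube}, give
\[
\limsup_{\tau\to0}\int_{F\setminus\Lambda_\tau}\frac{\omega(a,\varrho_j)}{\varrho_j}\,da
\le C\Big(\HH\big((F\cap Z)\setminus\Sigma'\big)+\int_F\|\nabla^2\psi\|\,dx\Big).
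\]

It remains to treat the layer. By \eqref{eq:ridge} and the uniform bound $|\psi(x)-\Gamma_u(x)|\le C\|x-u\|$, the function $(u,t)\mapsto\tau^{-1}e_\tau(u+\tau t\nu(u))$ is uniformly bounded on $\Sigma'\times[-S,S]$ and tends to $0$ pointwise. Dominated convergence gives $\int_{\Lambda_\tau}e_\tau\,da=o(\tau^2)$.
\end{proof}

\section{Rates of approximation of the weakly efficient solution set}\label{sec4}

\subsection{The hierarchy and its error}
Fix $R>\|\psi\|_\Delta$, and put $v:=(x,y,z)\in\R^N$ with $N:=2n+1$. From now on $h_1,\ldots,h_L$ are the polynomials
\[
h_i(v):=p_i(x)q_i(y)-p_i(y)q_i(x)-z\,q_i(x)q_i(y),\qquad i=1,\ldots,m,
\]
followed by all $g_j(y)$, $1-x_i^2$, $1-y_i^2$ and $R^2-z^2$. Then $Q$ is Archimedean, and $\psi(x)=\max\{z\colon(x,y,z)\in K\text{ for some }y\}$ for $x\in\Delta$. Up to an affine change of the objective, the SDP problem of \cite{GJ} is
\begin{equation}\label{sdp}
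\eps_k:=\inf\Big\{\int_\Delta(\phi-\psi)\,dx\colon\phi\in\R[x],\ \deg\phi\le2k,\ \phi(x)-z\in Q_k\Big\}.\tag{P$_k$}
\end{equation}
Every feasible $\phi$ majorizes $\psi$ on $\Delta$. We let $\psi_k$ be any feasible polynomials with $\int_\Delta(\psi_k-\psi)\,dx\le\eps_k+o(k^{-2})$.

The following two conditions are used only where stated.
\begin{enumerate}
\item[\bf(A3)] $\dist(y,\Omega)\le C\max\{0,-g_1(y),\ldots,-g_r(y)\}$ for all $y\in\Delta$.
\item[\bf(A4)] For almost every $x\in\Delta$ there is $D\in\R[y,z]$, positive on $\Delta\times[-R,R]$, such that $D\cdot(\psi(x)-z)$ lies in the quadratic module of $\R[y,z]$ generated by the $h_j(x,\cdot,\cdot)$.
\end{enumerate}
Condition (A3) holds for polytopes, by Hoffman's bound, and under the Mangasarian--Fromovitz condition \cite{Rob}. Condition (A4) asks for an exact certificate, of any degree, for the scalar problem defining $\psi(x)$. It requires nothing at the kinks, which form a null set. Both conditions are generic (Proposition~\ref{pr:generic}).

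\begin{theorem}\label{th:main}
Let $\mu$ be the kink measure \eqref{eq:mu}.
\begin{enumerate}[\upshape(i)]
\item We always have $\eps_k=O(k^{-2}\log^5k)$ and $\liminf_{k\to\infty}k^2\eps_k\ge\mu(\Delta)$.
\item Under {\rm(A3)}, $\eps_k=O(k^{-2})$. Thus $\eps_k=\Theta(k^{-2})$ whenever $\mu\ne0$.
\item Under {\rm(A3)} and {\rm(A4)},
\[
\lim_{k\to\infty}k^2\eps_k=\mu(\Delta),
\]
and the measures $k^2(\psi_k-\psi)\,dx$ on $\Delta$ converge weakly to $\mu$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rk:A2}
In \cite{GJ}, the $q_i$ are assumed positive only on $\Omega$, and $R$ is the difference of an upper and a lower bound for the $f_i$ on $\Omega$. The proof of \cite[Theorem 4.2]{GJ} also uses that $K$ has a nonempty fibre over every $x\in\Delta$. This is not automatic: for $f(x)=x$, $\Omega=[1/2,1]$ and $R=1/2$, the fibres over $x<0$ are empty. For this reason we impose (A2) and the bound $R$ on all of $\Delta$. For polynomial objectives this only affects the choice of $R$.

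If the $q_i$ are positive only on $\Omega$, cover $\Omega$ by finitely many boxes on which they are positive, and let $x$ range over one box at a time. The proof of Theorem~\ref{th:main} uses $q_i(y)>0$ only for $y\in\Omega$. It therefore applies to each box after an affine change of $x$.
\end{remark}

Dividing the $p_i$ and $z$ by $R$ divides both $\eps_k$ and $\mu$ by $R$. In the proofs we therefore take $R=1$, and we write $\square:=[-1,1]^N$.

\subsection{A lower bound for all polynomial majorants}
The argument is a localized form of the Poisson summation proof that $G_\pm$ are extremal.

\begin{proposition}\label{pr:lower}
Let $\phi_k$ be polynomials of degree at most $2k$ with $\phi_k\ge\psi$ on $\Delta$ and $\int_\Delta\phi_k\,dx=O(1)$. For every open $O\subset\R^n$,
\[
\liminf_{k\to\infty}k^2\int_{O\cap\Delta}(\phi_k-\psi)\,dx\ge\mu(O).
\]
\end{proposition}

\begin{proof}
By Nikolskii's inequality, $\|\phi_k\|_\Delta=O(k^{2n})$. The measure $\mu$ is carried by $\Sigma^*:=\{u\in\Sigma\cap\inte\Delta\colon J(u)\neq0\}$. Fix $\eta>0$. Each point of $\Sigma^*\cap O$ has a tubular neighbourhood $U\subset O\cap\inte\Delta$, with coordinates $x=u+s(x)\nu(u)$, such that $U\cap Z=\{s=0\}\subset\Sigma^*$, the sign of $J$ is constant on this set, and
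\[
2+\eta\le\beta\|\nabla s(x)\|_x\le2+2\eta\qquad(x\in U)
\]
for some $\beta>0$. It suffices to prove, for smooth $\chi\ge0$ with compact support in $U$, that
\begin{equation}\label{eq:loc}
\liminf_{k\to\infty}k^2\int\chi(\phi_k-\psi)\,dx\ge(1+\eta)^{-2}\int\chi\,d\mu .
\end{equation}
Indeed, finitely many such $\chi$ can be chosen with sum at most $1$ everywhere and equal to $1$ on a given compact subset of $\Sigma^*\cap O$.

The function $t\mapsto\psi(u+t\nu(u))$ is smooth for $t\ne0$, and its derivative jumps by $J(u)$ at $0$. Its pointwise second derivative is integrable in $(u,t)$ by Proposition~\ref{pr:model}. The Jacobian of the coordinates is smooth and equals $1$ at $t=0$. Two integrations by parts in $t$ and the Riemann--Lebesgue lemma give
\begin{equation}\label{eq:RL}
\int\chi\psi e^{\ii\xi s}\,dx=-\xi^{-2}\Big(\int_\Sigma\chi J\,d\HH+o(1)\Big),\qquad|\xi|\to\infty .
\end{equation}

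Fix $l\ge2$ and put $c_j:=(1-|j|/l)(-\sgn J)^j$. The shifted Fej\'er kernel $\sum_{|j|<l}c_je^{\ii jt}$ is nonnegative. Evaluate it at $t=k\beta s(x)$, multiply by $\chi(\phi_k-\psi)\ge0$ and integrate. For $j\neq0$, the integral $\int\chi\phi_ke^{\ii jk\beta s}dx$ is negligible by Lemma~\ref{le:phase}(ii). Hence \eqref{eq:RL} yields
\[
\liminf_{k\to\infty}k^2\int\chi(\phi_k-\psi)\,dx\ge-\beta^{-2}\sum_{0<|j|<l}\frac{c_j}{j^2}\int_\Sigma\chi J\,d\HH .
\]
As $l\to\infty$, the sum tends to $-\pi^2/6$ if $J>0$, and to $\pi^2/3$ if $J<0$. Since $\beta^{-2}\ge\|\nu\|_u^2/(4(1+\eta)^2)$ on $\Sigma\cap U$, this proves \eqref{eq:loc}.
\end{proof}

\subsection{Certified approximations of the achievement function}
For $P\in C(\square)$, let
\[
d_k(P):=\inf_{\sigma\in Q_k}\|P-\sigma\|_\square .
\]
This functional is sublinear and at most $\|P\|_\square$. In particular, $d_k(\int P_b\,db)\le\int d_k(P_b)\,db$. The next lemma allows us to ignore negligible errors without raising the order.

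\begin{lemma}\label{le:absorb}
For $\Phi\in C(\Delta)$ we have $\eps_k\le\int_\Delta(\Phi-\psi)\,dx+Ck^Nd_k(\Phi-z)$.
\end{lemma}

\begin{proof}
Let $T_\alpha(v):=\prod_iT_{\alpha_i}(v_i)$ be the Chebyshev basis. Telescoping and the identity $1-T_l^2=(1-t^2)U_{l-1}^2$ give $1-T_\beta^2\in Q_k$ for $|\beta|\le k$. So, for $|\beta|,|\gamma|\le k$,
\[
1\pm T_\beta T_\gamma=\tfrac12(T_\beta\pm T_\gamma)^2+\tfrac12(1-T_\beta^2)+\tfrac12(1-T_\gamma^2)\in Q_k .
\]
If $|\alpha|\le2k$, write $\alpha=\beta+\gamma$, where $|\beta|,|\gamma|\le k$ and the supports of $\beta,\gamma$ share at most one index. Let $\iota$ be their componentwise minimum. Then $T_\alpha=2T_\beta T_\gamma-T_{\beta-\iota}T_{\gamma-\iota}$, so $3\pm T_\alpha\in Q_k$. The Chebyshev coefficients of a polynomial $P$ are at most $2^N\|P\|_\square$ in modulus. Therefore $P+Ck^N\|P\|_\square\in Q_k$ whenever $\deg P\le2k$.

Now let $\sigma\in Q_k$ and $d:=\|\Phi-z-\sigma\|_\square$. The polynomial $\phi(x):=\sigma(x,0,0)$ satisfies $\|\phi-\Phi\|_\Delta\le d$ and $\|\phi-z-\sigma\|_\square\le2d$. Hence $\phi+2Ck^Nd$ is feasible for \eqref{sdp}.
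\end{proof}

Fix a real Schwartz function $\kappa(t)=\int_{-1}^1\hat\kappa(\xi)e^{\ii\xi t}d\xi$ with $\int\kappa^2=1$. In any dimension put $\kappa_\tau(w):=\prod_i\tau^{-1/2}\kappa(w_i/\tau)$, so that $\kappa_\tau^2$ is a probability density. Given $\eta\in(0,1/4)$, we work at the scale
\[
\tau:=\frac{2N}{\eta k}.
\]
The function $v\mapsto\kappa_\tau(v-b)$ is a superposition, of polynomially bounded total weight, of exponentials $e^{\ii k\xi\cdot v}$ with $\sum_i|\xi_i|\le\eta/2$. By Lemma~\ref{le:phase}(i), it is negligibly close on $\square$ to a polynomial of degree at most $\eta k$, uniformly in $b$. The same holds for $\kappa_\tau(x-a)$.

\begin{proof}[Proof of Theorem~\ref{th:main}{\rm(i)}]
Take $\eta=1/5$. For $a\in2\Delta\setminus Z$, the quadratic polynomial $\tilde M_a+\tilde e_\tau(a)(1+\tau^{-2}\|x-a\|^2)-z$ is nonnegative on $K$ and has norm $O(1+\tau^{-2}\tilde e_\tau(a))$. By \eqref{eq:ZG}, we have $\Phi_a-z\in Q_{\lfloor k/2\rfloor}$ for
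\[
\Phi_a:=\tilde M_a+\tilde e_\tau(a)\big(1+\tau^{-2}\|x-a\|^2\big)+C\big(1+\tau^{-2}\tilde e_\tau(a)\big)k^{-2}\log^4k .
\]
Thus $d_k\big(\kappa_\tau(x-a)^2(\Phi_a-z)\big)$ is negligible, uniformly in $a$. Put $\Phi(x):=\int_{2\Delta}\kappa_\tau(x-a)^2\Phi_a(x)\,da$. For $x\in\Delta$, the mass of the kernel outside $2\Delta$ is negligible, so $d_k(\Phi-z)$ is negligible. Lemma~\ref{le:absorb}, the definition of $\tilde e_\tau$ and \eqref{eq:model1} give
\[
\eps_k\le Ck^{-2}\log^4k\,\Big(1+\tau^{-2}\int_{2\Delta}\tilde e_\tau\,da\Big)=O(k^{-2}\log^5k).
\]
The lower bound is Proposition~\ref{pr:lower} applied to $\psi_k$.
\end{proof}

To remove the logarithms and reach the exact constant, we need certificates of bounded degree for the local models, including those with a convex kink.

\begin{lemma}\label{le:minimax}
Under {\rm(A3)} there are constants $A$ and $k_0$ with the following property. Let $\ell_1,\ell_2$ be affine in $x$, let $W(x)=c_0+c_1\sum_i(x_i-a_i)^4$ with $c_1\ge0$, and suppose that $\psi\le\max(\ell_1,\ell_2)+W$ on $\Delta$. Then for every $b\in\R^N$ there is $\theta\in[0,1]$ such that
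\[
\theta\ell_1+(1-\theta)\ell_2+W-z+A\|v-b\|^2\in Q_{k_0}.
\]
\end{lemma}

\begin{proof}
Let $V:=\max\{0,-h_1,\ldots,-h_L\}$ and $v\in\square$. By (A3) there is $y'\in\Omega$ with $\|y-y'\|\le CV(v)$, and then $h_i(x,y',z)\ge-CV(v)$ for $i\le m$. Dividing by $q_i(x)q_i(y')$ gives a constant $C_1$ such that
\begin{equation}\label{eq:penalty}
\psi(x)-z+C_1V(v)\ge0\quad\text{on }\square .
\end{equation}
For $\theta\in[0,1]$ and $\lambda\in\R^L_+$ with $\sum_j\lambda_j\le C_1$, put
\[
P_{\theta,\lambda}:=\theta\ell_1+(1-\theta)\ell_2+W-z-\sum_j\lambda_jh_j+A\|v-b\|^2 .
\]
By \eqref{eq:penalty}, $\max_{\theta,\lambda}P_{\theta,\lambda}(v)\ge0$ for each $v\in\square$.

For $w\in\square$, let $\mathcal R_wP(v):=P(v)-P(w)-\nabla P(w)\cdot(v-w)$. The polynomial $\mathcal R_wW$ is a sum of squares, because
\[
t^4-s^4-4s^3(t-s)=(t-s)^2\big((t+s)^2+2s^2\big).
\]
Write $\xi:=v-w$. Then $\mathcal R_w(\sum_j\lambda_jh_j)$ is a linear combination of boundedly many terms $\xi_i\xi_jv^\alpha$, with bounded degrees and coefficients. Moreover,
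\[
\xi_i^2+\xi_j^2\pm2\xi_i\xi_jv^\alpha=(\xi_i\pm\xi_jv^\alpha)^2+\xi_j^2(1-v^{2\alpha}).
\]
Since $\mathcal R_w\|v-b\|^2=\|\xi\|^2$, we can choose $A$ and $k_0$, depending only on the $h_j$ and $C_1$, so that $\mathcal R_wP_{\theta,\lambda}\in Q_{k_0}$, with a certificate that uses only the generators $1-v_i^2$. In particular, $P_{\theta,\lambda}$ is convex on $\square$.

The minimax theorem now gives $(\theta,\lambda)$ such that $P:=P_{\theta,\lambda}\ge0$ on $\square$. Let $w$ minimize $P$ on $\square$. Each $\partial_iP(w)(v_i-w_i)$ is a nonnegative multiple of $1+v_i$ or $1-v_i$, and these lie in $Q_1$. Hence
\[
P=P(w)+\nabla P(w)\cdot(v-w)+\mathcal R_wP\in Q_{k_0}.
\]
We may assume that all $h_j\in Q_{k_0}$. Adding $\sum_j\lambda_jh_j$ completes the proof.
\end{proof}

The next proposition is the central construction. Put
\[
\mu_\eta:=\frac{\pi^2}{24(1-4\eta)^2}\int_{\Sigma\cap\Delta}(J^++2J^-)\big(\|\nu\|_u+\eta\big)^2d\HH(u),
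\]
so that $\mu_\eta\to\mu(\Delta)$ as $\eta\to0$.

\begin{proposition}\label{pr:upper}
Assume {\rm(A3)}. Let $\chi\colon\R^n\to[0,1]$ be smooth and such that $d_k\big((1-\chi^2)(\psi-z)\big)$ is negligible. Put $X:=\Delta\cap\supp\chi$. Then, for every $\eta\in(0,1/4)$,
\[
\limsup_{k\to\infty}k^2\eps_k\le\mu_\eta+C\eta^{-2}\int_X\big(1+\|\nabla^2\psi\|\big)\,dx,
\]
where $C$ does not depend on $\chi$ or $\eta$.
\end{proposition}

\begin{proof}
Fix a compact $F\subset2\Delta$ with $X\subset\inte F$, and fix $\Sigma'$ and $S$ as in Section~\ref{sec3}. Put
\[
W_a(x):=e_\tau(a)\Big(1+\tau^{-4}\sum_i(x_i-a_i)^4\Big),
\]
so that $|\psi-M_a|\le W_a$ on $\Delta$. For $u\in\Sigma'$ let
\[
\beta_u:=\frac{1-4\eta}{\pi(\|\nu\|_u+\eta)},\qquad t_u(x):=k\beta_u\,\nu\cdot(x-u),\qquad c_u:=\frac{|J(u)|}{2k\beta_u}.
\]
Then $\Gamma_u=\ell_u\pm c_u|t_u|$, according to the sign of $J(u)$. For almost every $a\in F$, define
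\[
\Phi_a:=W_a+\begin{cases}
M_a,&a\notin\Lambda_\tau,\\
\ell_u+c_uG_+(t_u),&a\in\Lambda_\tau,\ J(u)\ge0,\\
\ell_u-c_uG_-(t_u),&a\in\Lambda_\tau,\ J(u)<0.
\end{cases}
\]

\emph{Step 1: local identities.} Let $b=(a,b')\in F\times[-2,2]^{n+1}$, and put $B:=W_a-z+A\|v-b\|^2$ and $\Theta_b:=\Phi_a-z+A\|v-b\|^2$.

If $a\notin\Lambda_\tau$, then $\Theta_b\in Q_{k_0}$ by Lemma~\ref{le:minimax} with $\ell_1=\ell_2=M_a$.

If $a\in\Lambda_\tau$ and $J(u)\ge0$, apply the lemma with $\ell_{1,2}=\ell_u\pm c_ut_u$. It gives $\theta$ with $P:=\ell_u+(2\theta-1)c_ut_u+B\in Q_{k_0}$, and
\[
\Theta_b=P+c_u\theta\big(G_+(t_u)-t_u\big)+c_u(1-\theta)\big(G_+(t_u)+t_u\big).
\]

If $a\in\Lambda_\tau$ and $J(u)<0$, then $\psi\le\ell_u\pm c_ut_u+W_a$ on $\Delta$ for both signs. So $P_\pm:=\ell_u\pm c_ut_u+B\in Q_{k_0}$, and
\[
\Theta_b=\tfrac12\big(1-H(t_u)\big)P_++\tfrac12\big(1+H(t_u)\big)P_- .
\]

By Lemma~\ref{le:BS}, in all cases $\Theta_b$ is a sum of at most three terms of the form $P$ or $|E(t_u)|^2P$. Here $P\in Q_{k_0}$ is bounded on $\square$ by a fixed power of $k$, and $E$ is one of four fixed functions of the form \eqref{eq:E}.

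\emph{Step 2: degrees.} Choose $\varrho>0$ such that $\|\nu\|_x\le\|\nu\|_u+\eta$ for all unit vectors $\nu$ and all $x,u\in\Delta$ with $\|x-u\|\le\varrho$. Let $\zeta$ be smooth, supported in $\varrho\bb$, and equal to $1$ near $0$. Since $\|a-u\|\le S\tau$, multiplying $\kappa_\tau(v-b)E(t_u)$ by $\zeta(x-u)$ changes it negligibly on $\square$.

For $x\in\Delta$ in the support of $\zeta(\cdot-u)$ and $|\xi|\le\pi$, we have $\|\xi\beta_u\nu\|_x\le1-4\eta$. By \eqref{eq:E} and Lemma~\ref{le:phase}(i), the function $\zeta(x-u)E(t_u)$ is negligibly close to a polynomial of degree at most $(1-3\eta)k+2$. Each of $\chi(x)$ and $\kappa_\tau(v-b)$ needs degree at most $\eta k$, and all factors are polynomially bounded. Hence both $\chi\kappa_\tau(v-b)$ and $\chi\kappa_\tau(v-b)E(t_u)$ are negligibly close to polynomials of degree at most $(1-\eta)k+2$. For large $k$ this is at most $k-k_0$. It follows that $d_k\big(\chi^2\kappa_\tau(v-b)^2\Theta_b\big)$ is negligible, uniformly in $b$.

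Integrate over $b\in F\times[-2,2]^{n+1}$, a fixed neighbourhood of $X\times[-1,1]^{n+1}$. Up to a negligible error on $\square$, the result is $\chi^2(\Psi-z)$, where
\[
\Psi(x):=\int_F\kappa_\tau(x-a)^2\Phi_a(x)\,da+AN\tau^2\int_\R t^2\kappa(t)^2dt .
\]
By the hypothesis on $\chi$, Lemma~\ref{le:absorb} applies to $\Phi:=\chi^2\Psi+(1-\chi^2)\psi$ and gives
\[
\eps_k\le\int_\Delta\chi^2(\Psi-\psi)\,dx+o(k^{-2}).
\]

\emph{Step 3: the error.} On $\Delta$ we have
\[
\Phi_a-\psi\le2W_a+\mathbf 1_{\Lambda_\tau}(a)\,c_u\big|G_\pm(t_u)-|t_u|\big| .
\]
For the first term, $\int\kappa_\tau(x-a)^2W_a(x)\,dx=Ce_\tau(a)$. For the second, write $a=u+t\nu$ and $x=a+w$, so that $t_u(x)=k\beta_u(t+\nu\cdot w)$. By Lemma~\ref{le:BS}, for every $w$,
\[
\int_\R c_u\big|G_\pm(t_u)-|t_u|\big|\,dt=\frac{J^+(u)+2J^-(u)}{24k^2\beta_u^2}.
\]
Integrating against $\kappa_\tau(w)^2dw\,d\HH(u)$ shows that the second term contributes at most $(1+O(\tau))k^{-2}\mu_\eta$. Since $k\tau=2N/\eta$, we obtain
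\[
k^2\eps_k\le\mu_\eta+C\eta^{-2}\Big(\vol(X)+\tau^{-2}\int_Fe_\tau\,da\Big)+o(1).
\]
Apply \eqref{eq:model2}. Then let $S\to\infty$, let $F$ decrease to $X$, and let $\Sigma'$ exhaust $\Sigma\cap\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}{\rm(ii)} and {\rm(iii)}]
Part (ii) is Proposition~\ref{pr:upper} with $\chi=1$, together with part (i).

Assume (A4). For $l\ge1$, let $X_l$ be the set of $x\in\Delta$ for which there is an identity
\[
D\cdot(\psi(x)-z)=\sum_{j=0}^L\sum_{i=1}^ls_{ij}^2\,h_j(x,y,z)
\]
with $D,s_{ij}\in\R[y,z]$ of degree at most $l$ and $D>0$ on $[-1,1]^{n+1}$. This set is semialgebraic, and the coefficients of $D$ and the $s_{ij}$ can be chosen as semialgebraic functions of $x\in X_l$. They are smooth on an open subset $U_l$ of $\R^n$ with $U_l\subset X_l$ and $\vol(X_l\setminus U_l)=0$. By (A4), the compact set $Y:=\Delta\setminus\bigcup_lU_l$ is a null set.

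Let $O\supset Y$ be open. Choose smooth functions with values in $[0,1]$, namely $\chi$ compactly supported in $O$ and finitely many $\chi_l$ compactly supported in $U_l$, such that $\chi^2+\sum_l\chi_l^2=1$ on $\Delta$. On $\square$ we have
\[
\chi_l^2(\psi-z)=\sum_{i,j}\big(\chi_ls_{ij}D^{-1/2}\big)^2h_j .
\]
The functions in parentheses are smooth near $\square$ and do not depend on $k$. By Lemma~\ref{le:phase}(i) with $s=0$, they are negligibly close to polynomials of degree at most $k/2$. Hence $\chi$ satisfies the hypothesis of Proposition~\ref{pr:upper}.

The volume of $O$ can be arbitrarily small, and $\nabla^2\psi$ is integrable. So $\limsup_kk^2\eps_k\le\mu_\eta$ for each $\eta$. Letting $\eta\to0$ and using (i) gives $k^2\eps_k\to\mu(\Delta)$. The total masses of the measures $k^2(\psi_k-\psi)\,dx$ therefore tend to $\mu(\Delta)$. Proposition~\ref{pr:lower} and the portmanteau theorem give weak convergence.
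\end{proof}

\subsection{Approximations of the solution sets}
Put $V_k(\delta):=\vol(\Sw^\delta\setminus\mathcal A(\delta,k))$.

\begin{corollary}\label{cor:sets}
The sets $\mathcal A(\delta,k)$ have the following properties.
\begin{enumerate}[\upshape(i)]
\item The integral $\int_0^\infty V_k(\delta)\,d\delta$ is $O(k^{-2}\log^5k)$, and it is $O(k^{-2})$ under {\rm(A3)}. If {\rm(A3)} and {\rm(A4)} hold and $\mu(\partial\Omega)=0$, it equals $(\mu(\Omega)+o(1))k^{-2}$.
\item For all but finitely many $\delta>0$, the volume $V_k(\delta)$ is $O(k^{-1}\log^{5/2}k)$. It is $O(k^{-1})$ under {\rm(A3)}, and $o(k^{-1})$ under {\rm(A3)} and {\rm(A4)}.
\item Assume {\rm(A3)} and $\vol(\Omega\cap(x+\varrho\bb))\ge c\varrho^n$ for $x\in\Omega$ and $0<\varrho\le1$. Put $\varrho_k:=k^{-2/(n+1)}$. Then $\Sw^\delta\subset\mathcal A(\delta+C\varrho_k,k)+\varrho_k\bb$ for all $\delta\ge0$, with $C$ independent of $\delta$.
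\end{enumerate}
\end{corollary}

\begin{proof}
(i) A point $x\in\Omega$ is counted in $V_k(\delta)$ exactly when $\psi(x)\le\delta<\psi_k(x)$. Thus $\int_0^\infty V_k\,d\delta=\int_\Omega(\psi_k-\psi)\,dx$, and Theorem~\ref{th:main} applies.

(ii) The volume of a bounded semialgebraic family with one parameter is analytic outside a finite set \cite{CLR}. Also, only finitely many level sets of $\psi|_\Sigma$ have dimension $n-1$. Hence, for all but finitely many $\delta$, the function $t\mapsto\vol(\Sw^t)$ is Lipschitz near $\delta$ and $\mu(\{\psi=\delta\})=0$. For such $\delta$ and small $0<t\le t_0$,
\[
V_k(\delta)\le C_\delta t+\frac1t\int_{\Delta\cap\{\delta-t_0\le\psi\le\delta\}}(\psi_k-\psi)\,dx+\frac1{t_0}\int_\Delta(\psi_k-\psi)\,dx .
\]
Taking $t^2=\int_\Delta(\psi_k-\psi)\,dx+k^{-2}$ gives the first two bounds. Under (A3) and (A4), take $t=\theta/k$. Weak convergence gives
\[
\limsup_{k\to\infty}kV_k(\delta)\le C_\delta\theta+\theta^{-1}\mu(\{\delta-t_0\le\psi\le\delta\}).
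\]
Let $t_0\to0$ and then $\theta\to0$.

(iii) For $x\in\Sw^\delta$, the mean of $\psi_k$ over $\Omega\cap(x+\varrho_k\bb)$ is at most $\delta+C\varrho_k+Ck^{-2}\varrho_k^{-n}$. Since $k^{-2}\varrho_k^{-n}=\varrho_k$, the inclusion follows.
\end{proof}

\subsection{Problems with an exact rate}

\begin{proposition}\label{pr:generic}
Conditions {\rm(A3)} and {\rm(A4)} hold in the following cases.
\begin{enumerate}[\upshape(i)]
\item All $p_i$, $q_i$ and $g_j$ are affine.
\item Starting from any data satisfying {\rm(A2)}, we replace $p_i$ by $p_i+\tilde p_i$ and $g_j$ by $g_j+c_j$, where $\deg\tilde p_i\le2$ and $c_j\in\R$. Then both conditions hold for almost every $(\tilde p,c)$ for which $\Omega\ne\emptyset$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Condition (A3) is Hoffman's bound. Fix $x\in\Delta$. The functions $h_i(x,\cdot,\psi(x))$, $i\le m$, are affine, and their minimum is nonpositive on $\Omega$. By linear programming duality there are $\lambda_i\ge0$ with sum $1$ such that $-\sum_i\lambda_ih_i(x,y,\psi(x))$ is a nonnegative combination of $1$, the $g_j(y)$ and the $1\pm y_i$. Put $D:=\sum_i\lambda_iq_i(x)q_i(y)$. Then (A4) follows from
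\[
D\cdot(\psi(x)-z)=\sum_i\lambda_ih_i(x,y,z)-\sum_i\lambda_ih_i(x,y,\psi(x)).
\]

(ii) Write $f_i,g_j$ for the perturbed data, and include the $1-y_i^2$ among the $g_j$. Apply Sard's theorem on each face of $\Delta$. For almost every $c$, no $g_j$ is identically zero and the active gradients are linearly independent at every point of $\Omega$. This gives (A3).

Fix such a $c$, and a point $x\in\Delta$ at which no $g_j$ vanishes. By Fubini's theorem, it suffices to verify, for almost every $\tilde p$, the hypothesis of Theorem~\ref{th:mar} for $\psi(x)-z$ at each maximizer of
\[
\max\{z\colon f_i(x)-f_i(y)-z\ge0,\ g_j(y)\ge0\text{ for all }i,j\}.
\]
The positive factors $q_i(x)q_i(y)$ do not affect that hypothesis, and the constraint $R^2-z^2\ge0$ is inactive. The Mangasarian--Fromovitz condition holds, since $z$ may be decreased. So a maximizer with active index sets $I,I'$ has multipliers $\lambda,\lambda'\ge0$ satisfying the square system
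\begin{equation}\label{eq:kkt}
\begin{gathered}
f_i(x)-f_i(y)=z\quad(i\in I),\qquad g_j(y)=0\quad(j\in I'),\\
\sum_{i\in I}\lambda_i=1,\qquad\sum_{i\in I}\lambda_i\nabla f_i(y)=\sum_{j\in I'}\lambda_j'\nabla g_j(y).
\end{gathered}
\end{equation}

Consider \eqref{eq:kkt} on the open set where $y\ne x$, all $q_i(y)>0$, and the $\nabla g_j(y)$, $j\in I'$, are independent. A quadratic polynomial can take any value at $x$ together with any value and gradient at $y$. Hence, at a solution, variations of $\tilde p$ act surjectively on the first and last groups of equations and leave the other two unchanged. Variations of $y$ and $\lambda$ act surjectively on those two. The same is true after adding one equation $\lambda_i=0$ or $\lambda'_j=0$, if the enlarged system has a solution.

By parametric transversality, for almost every $\tilde p$ all solutions of \eqref{eq:kkt} in this open set have a nonsingular Jacobian and nonzero multipliers. At a maximizer, the active gradients are then independent and the multipliers are positive. The Hessian of the Lagrangian is semidefinite and nondegenerate on the tangent space of the active constraints, so it is definite there. This is the required hypothesis.

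If $y=x$, then $z=0$, $I'=\emptyset$, and $0$ lies in the convex hull of the $\nabla f_i(x)$. For almost every $\tilde p$, any $n$ or fewer of these gradients are independent. By Carath\'eodory's theorem, $0$ is then a convex combination, with positive weights, of $n+1$ affinely independent gradients. The corresponding constraints are local parameters in which the linear part of $-z$ has positive coefficients. So the hypothesis holds in this case too.
\end{proof}

\subsection{Comparisons with existing convergence results}
For an objective of fixed degree, the worst-case error of the Putinar hierarchy is $\Theta(k^{-2}\log^4k)$ \cite{ZG,BGH}. The announcement \cite{BGH} also gives the worst-case rate $\Theta(k^{-2})$ under a linear error bound. Theorem~\ref{th:main} attains these rates, the first up to one logarithm, for an unknown polynomial of full degree. Only its first upper bound relies on these works.

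Their examples also show that our hypotheses cannot simply be dropped. Take $m=1$ and $f(x)=x_3/4$, with $R=1$ and the constraints of \cite[Example 2.3]{BGH} or \cite[Example 2.22]{BGH}. Both systems include the unit ball constraint, and in both $\psi(x)=x_3/4$, so $\mu=0$. In a certificate for $\phi-z$, fix $x\in\Delta$ and substitute $z=(x_3-y_3)/4$. This gives a certificate of order $k$ for $\phi(x)-\psi(x)+y_3/4$ in the original constraints. By \cite[Theorem 2.4]{BGH}, the first system has $\eps_k\ge ck^{-2}\log^4k$. The second satisfies (A3) but has $\eps_k\ge ck^{-2}$, by \cite[Theorem 2.23]{BGH}. Hence (ii) fails without (A3), and (iii) fails without (A4).

Several ingredients of the proof come from elsewhere. Averaging against polynomial kernels is the method of \cite{FF,LS}, and squared kernels are used in \cite{GKV}. Absorbing a small remainder through its coefficients appears in \cite{dKV,GKV,ZG}, and truncation of non-polynomial certificates appears in \cite{ZG}. In one variable and without certificates, the one-sided $L_1$ rate $k^{-2}$ for functions whose derivative has bounded variation goes back to Freud \cite{Fre}. The points specific to this paper are the local estimate of Proposition~\ref{pr:model}, the certification of the extremal profiles at both kinds of kink with no loss in the leading degree, and the resulting formula \eqref{eq:intro}.

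\subsection{Examples}

\begin{example}
Consider ${\rm Min}_{\R^2_+}\{(x_1,x_2)\colon x\in[-1,1]^2\}$. Here $\psi(x)=1+\min(x_1,x_2)$. At the point $(t,t)$ we have $J=-\sqrt2$, $\|\nu\|_x^2=2(1-t^2)$ and $d\HH=\sqrt2\,dt$. By Proposition~\ref{pr:generic}(i),
\[
\lim_{k\to\infty}k^2\eps_k=\lim_{k\to\infty}k^2\int_0^\infty V_k(\delta)\,d\delta=\frac{\pi^2}{3}\int_{-1}^1(1-t^2)\,dt=\frac{4\pi^2}9 .
\]
Thus the order $k^{-2}$ cannot be improved even for linear problems with two objectives.
\end{example}

\begin{example}
Consider the nonconvex problem ${\rm Min}_{\R^2_+}\{(x,-x)\colon x\in[-1,1],\ x^2\ge1/4\}$, for which $\psi(x)=-\dist(x,\Omega)$. Condition (A3) is clear. For $x\in\Omega$ we have $\psi(x)-z=(h_1+h_2)/2$. For $0<|x|<1/2$, the unique maximizer has two independent active constraints with positive multipliers, so Theorem~\ref{th:mar} applies. Hence (A4) holds. Both kinds of kink occur, with $J(0)=2$ and $J(\pm1/2)=-1$, and
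\[
\lim_{k\to\infty}k^2\eps_k=\frac{\pi^2}{24}\Big(2+2\cdot2\cdot\frac34\Big)=\frac{5\pi^2}{24}.
\]
\end{example}

\section{Conclusions}\label{sec5}

We have turned the convergence theorem of \cite{GJ} into a quantitative one. The error is $O(k^{-2})$ under a linear error bound, and at most $O(k^{-2}\log^5k)$ without it. For generic problems its leading term is given by the kink measure of the achievement function, and no choice of polynomial majorants of the same degree can lower that term. We have not decided whether the fifth logarithm in Theorem~\ref{th:main}(i) is necessary. Our certificates use multipliers in all variables, so the results do not cover the sparse variant of \eqref{sdp} in \cite{GJ}.

\end{document}
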